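# Federated Multi-Armed Bandits with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-armed bandits (FMAB), $M$ clients with different local rewards compete with the best of $K$ arms for the average reward. We determine, up to logarithmic factors, how many bits they must exchange to keep every client's expected regret below $\varepsilon T$, for all $\varepsilon$ down to the statistical limit. When the local rewards are arbitrary sequences fixed in advance, the answer is
$$\widetilde\Theta\big(M/\varepsilon+K\min\{M,\varepsilon^{-2}\}\big).$$
The cost of many arms and the cost of following rewards over time therefore add rather than multiply. In particular, the minimax regret is attained, up to logarithms, with $\widetilde O(K+\sqrt T)$ bits per client over the entire horizon. Earlier bounds are at least linear in $T$.

The algorithm turns fluctuations of the arms into a lead over those arms. A single potential then bounds both its regret and the size of the sketches that track the lead. For the stochastic exact model of Shi and Shen, we show that the answer is $\widetilde\Theta(M+K\min\{M,\varepsilon^{-2}\})$.

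## 1 Introduction

Shi and Shen (2021) introduced FMAB to bring the constraints of federated learning (McMahan et al. 2017) into sequential decision making. Three of these constraints pull against each other.

- **Non-IID clients.** The globally best arm may look poor to every client, so learning requires communication.
- **Many clients.** Even a short announcement is expensive when everyone must receive it.
- **Scarce bandwidth.** A client cannot afford to upload a statistic for every arm again and again.

Their two applications also raise a difficulty that the stochastic model leaves out.

- **Cognitive radio.** Interference comes and goes, and it does so differently at each location.
- **Recommender system.** The catalogue is large and tastes drift. Any item may become the most popular one at any time.

The basic question is how much communication a given regret requires. With stationary rewards, a bad arm can be eliminated and never mentioned again. Without stationarity, every arm must be watched until the end, although no client can see its global reward. An arm can gain $\varepsilon T$ on the others within $\varepsilon T$ slots. This suggests that all $K$ arms must be reported about $1/\varepsilon$ times, and the known algorithms communicate even more.

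We show that, in an amortized sense, each arm needs to be reported only polylogarithmically often. Our algorithm, Federated Lead Sketching (Fed-LS), has regret $\varepsilon T$ and uses $\widetilde O(K+1/\varepsilon)$ bits per client. It runs in polynomial time and needs no shared randomness. Combined with client sampling for very large $M$ and with matching lower bounds, it gives the full tradeoff.

| Reference | Rewards | Feedback | Total communication |
|---|---|---|---|
| Shi and Shen (2021) | stochastic | bandit | $\widetilde O(MK)$ numbers |
| Qiu, Zhang and Cesa-Bianchi (2026) | adversarial | bandit | $O(KT)$ numbers per link |
| Woodruff and Zhou (2026) | adversarial | full | $\widetilde O((K+M)/\varepsilon^2)$ bits |
| **Theorem 4** | adversarial | bandit | $\widetilde\Theta(M/\varepsilon+K\min\{M,\varepsilon^{-2}\})$ bits |
| **Theorem 5** | stochastic | bandit | $\widetilde\Theta(M+K\min\{M,\varepsilon^{-2}\})$ bits |

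The last two rows show that dropping every statistical assumption costs only an additive $M/\varepsilon$, whatever the number of arms.

## 2 Problem Formulation

There are $M\ge2$ clients, $K\ge2$ arms and $T$ slots. Let $L=\lceil10\log_2(MKT)\rceil\ge20$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $L$. All other hidden constants are universal, and $\log$ is the natural logarithm.

**Clients.** In slot $t$, client $m$ pulls an arm $\pi_m(t)$. If she pulls $k$, she observes only her local value $x_{k,m}(t)\in[0,1]$.

**Server.** The global reward of arm $k$ is $x_k(t)=\frac1M\sum_mx_{k,m}(t)$. Nobody observes it, and the server sees only messages.

**Communication cost.** Each client has a private two-way link to the server. Before each slot, the parties may hold an exchange in synchronous steps. Anyone may send in any step, and the exchange ends at the first step in which nobody sends. A message is a nonempty bit string. We let $B(T)$ be the expected total number of bits sent over all links, so a broadcast is charged $M$ times.

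### 2.1 The Adversarial and Exact Models

In the *adversarial model*, the table $(x_{k,m}(t))$ is arbitrary and fixed before play begins. In the *exact model* of Shi and Shen, its entries are independent, and $x_{k,m}(t)$ has a distribution that does not depend on $t$.

**Regret definition.** The regret of client $m$ and that of the worst client are
$$R_m(T)=\max_k\mathbb E\sum_{t=1}^T\big(x_k(t)-x_{\pi_m(t)}(t)\big),\qquad R(T)=\max_mR_m(T).$$
The criterion $R(T)$ is standard in the adversarial model (Yi and Vojnović 2023; Qiu et al. 2026). Shi and Shen use $\sum_mR_m(T)$. Our results for the exact model hold for both criteria.

Let $B_{\rm adv}(\varepsilon)$ and $B_{\rm ex}(\varepsilon)$ be the least worst-case $B(T)$ among algorithms that have $R(T)\le\varepsilon T$ on every instance of the respective model. Define
$$\varepsilon_{\rm adv}=\sqrt{\frac{1+K/M}{T}},\qquad \varepsilon_{\rm ex}=\sqrt{\frac K{MT}}+\frac1T .$$
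Even with free communication, $\varepsilon$ must be at least of order $\min\{1,\varepsilon_{\rm adv}\}$ or $\min\{1,\varepsilon_{\rm ex}\}$, respectively. Indeed, a single learner with $MT$ pulls has minimax regret $\Omega(\min\{MT,\sqrt{MKT}\})$ on stochastic instances (Auer et al. 2002). The first slot costs $\Omega(1)$ per client. Adversarial rewards cost $\Omega(\sqrt T)$ even with full feedback (Cesa-Bianchi and Lugosi 2006).

## 3 Fed-LS for Adversarial FMAB

### 3.1 Challenges and Main Ideas

The first challenge is that one arm may pull ahead globally while looking ordinary to every client. A linear sketch finds such an arm cheaply if the other arms stay still. If they all fluctuate, finding it can be as hard as set disjointness. The adversary could try to pose this problem afresh every $\varepsilon T$ slots.

Our main idea is to profit from the fluctuations. Fed-LS bets on short-term trends at all dyadic time scales, so relative movement of the arms increases its lead over them. A larger lead can be tracked more coarsely. The result is that the squared relative changes of the leads, summed over all arms and all sketched intervals, total only $\widetilde O(K)$. This sum is what the sketches cost.

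The second challenge is that regret $\varepsilon T$ with $\widetilde O(1/\varepsilon)$ phases requires a nearly constant learning rate per phase. The usual variance term is then too large. One win-stay, lose-shift decision at a random time in each phase earns this term back.

The third challenge is that clients must explore from an outdated distribution $q$, while the analysis needs the current distribution $p$. The server cancels the bias exactly by sampling one arm from $2p-q$. It does so without learning $p$.

### 3.2 Necessary Communication

We first establish the target. All proofs are in Appendix B.

**Theorem 1.** *Let $0<\varepsilon\le1/80$. The following hold even if randomness is shared and each client observes her local values for all arms.*

*(a) If $\sum_mR_m(T)\le\varepsilon MT$ on every instance of the exact model, then some instance has*
$$B(T)=\Omega\big(M+L^{-2}K\min\{M,\varepsilon^{-2}\}\big).$$

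*(b) If $\varepsilon\ge T^{-1/2}$ and $R(T)\le\varepsilon T$ on every adversarial instance, then some instance has*
$$B(T)=\Omega\big(M/\varepsilon+L^{-2}K\min\{M,\varepsilon^{-2}\}\big).$$

### 3.3 The Fed-LS Algorithm

Fix an integer phase length $b$ with $2KL^2/M\le b\le T$. There are $N=\lfloor T/b\rfloor$ phases, and leftover slots are played arbitrarily. Set
$$\nu=\frac K{Mb},\quad \delta=\frac1{100L},\quad\theta=\frac\delta{4L},\quad z_0=10^4L^2,\quad z_1=z_0+22T,$$
$$\varphi(z)=\Big(\frac{z_0}z\Big)^L+\log\frac{z_1}z,\qquad\psi(z)=-\varphi'(z)=\frac{1+L(z_0/z)^L}{z}.$$

**Leads.** Each client keeps an integer counter for each arm and remembers its value after every phase. Let $\hat y_n(k)$ be the total that all clients add to their counters for arm $k$ in phase $n$, divided by $Mb$. The server holds a baseline $c_n$, which estimates the algorithm's average reward in that phase. The *lead* over arm $k$ is
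$$Z_n(k)=z_0+\sum_{n'\le n}\big(c_{n'}-\hat y_{n'}(k)\big).$$
No party holds the vector $Z_n$.

**Snapshots and anchors.** Occasionally an arm is *refreshed*, which makes its lead public. In the state after $n$ phases, let $\tau(k)$ be the last phase at whose end $k$ was refreshed, with $\tau(k)=0$ initially. The public *snapshot* and the *anchors* of arm $k$ are
$$S(k)=Z_{\tau(k)}(k),\qquad A_\ell(k)=Z_{\max\{\tau(k),\,2^\ell\lfloor n/2^\ell\rfloor\}}(k)\quad(0\le\ell\le L).$$
Since $2^L>N$, we have $A_L(k)=S(k)$.

**Weights.** In the same state, define
$$w(k)=\psi(Z_n(k))-\frac2{S(k)^2}\sum_{\ell=0}^L\big(Z_n(k)-A_\ell(k)\big),\qquad u(k)=\frac{w(k)}{\psi(S(k))}.$$
The sum favors arms that have recently gained on the algorithm. Let $p$ and $q$ be the distributions proportional to $w(k)$ and $\psi(S(k))$, respectively. Everyone knows $q$.

The server can *query* $\hat y_n(k)$, $Z_n(k)$ or $u(k)$ exactly, by naming $k$ and collecting at most two integers from each client. For $u(k)$, these are the client's current counter and the sum of its values at the anchor times.

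**Samplers.** A trial draws $k,k'$ independently from $q$ and queries $u(k)$ and $u(k')$. The *plain sampler* accepts $k$ with probability $u(k)/2$. The *correcting sampler* accepts $k$ with probability $u(k)-u(k')/2$. Each sampler runs $3L$ independent trials in parallel and returns the first accepted arm.

Phase $n$ uses the state after $n-1$ phases. Below, $\mathbf 1_k$ is the point mass at $k$.

> **Algorithm 1. Fed-LS: client $m$, phase $n$**
>
> 1. Receive arms $h,i,j$. Set $\rho=(q+\mathbf 1_h+\mathbf 1_i+\mathbf 1_j)/4$, and let the *common arm* be $i$.
> 2. In each slot, toss a fair coin.
>    - On heads, *explore*: pull $k\sim\rho$ and observe $x$. Round $2x/\rho(k)$ randomly and without bias to an adjacent integer, and add the result to counter $k$.
>    - On tails, pull the common arm.
> 3. If chosen to report on slot $s$, send one bit right after that slot. The bit is $0$ if you explored in slot $s$, and is $\mathrm{Bernoulli}(x_{i,m}(s))$ otherwise.
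> 4. If the server relays the bit $0$, change the common arm to $j$.
> 5. Answer queries and sketch requests, and record new snapshots.

> **Algorithm 2. Fed-LS: server, phase $n$**
>
> 1. Independently draw $i,j$ with the plain sampler and $h$ with the correcting sampler. Broadcast them.
> 2. Ask a uniformly random client to report on a uniformly random slot $s$ of the phase. Relay her bit to everyone immediately.
> 3. At the end of the phase, query $\hat y_n(i)$ and $\hat y_n(j)$, and set
> $$c_n=\hat y_n(j)+\tfrac1{16}\big(\hat y_n(i)-\hat y_n(j)\big)^2+\nu.$$
> 4. Let $2^\ell$ be the largest power of two dividing $n$. Use the sketch of Lemma 3 to obtain an estimate $\hat v_n$, accurate to $\theta$ in every coordinate, of
> $$v_n(k)=\big(Z_n(k)-A_\ell(k)\big)/S(k).$$
> 5. Set $f_n(k)=\hat v_n(k)+f_{n-2^\ell}(k)$ if $n-2^\ell>\tau(k)$, and $f_n(k)=\hat v_n(k)$ otherwise.
> 6. Refresh each arm in $E_n=\{k:|f_n(k)|>\delta/2\}$ by querying and broadcasting $Z_n(k)$.

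The algorithm halts if a sampler accepts nothing, if an instruction is undefined, or if the bit budget in Theorem 2 would be exceeded. After a halt, every client pulls arm 1.

### 3.4 Regret and Communication Analysis

**Theorem 2.** *On every adversarial instance, Fed-LS satisfies*
$$R(T)=O\Big(L^2b+\Big(1+\frac KM\Big)\frac Tb\Big)$$
*and sends at most $O(L^2MT/b+L^7MK)$ bits.*

When $M>\varepsilon^{-2}$, even one report per client and arm is too much. In that regime the server can sample clients, and standard tools suffice (Appendix A).

**Theorem 3.** *If $2\sqrt{\log K}\,\varepsilon_{\rm adv}\le\varepsilon\le1$, sampled exponential weights has $R(T)\le\varepsilon T$ and $B(T)=O\big((M/\varepsilon+K/\varepsilon^2)\log^2K\big)$ on every adversarial instance.*

Together, the three theorems give the main result.

**Theorem 4.** *There is a universal constant $c_0$ such that, whenever $c_0L^2\varepsilon_{\rm adv}\le\varepsilon\le1/80$,*
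$$B_{\rm adv}(\varepsilon)=\widetilde\Theta\Big(\frac M\varepsilon+K\min\Big\{M,\frac1{\varepsilon^2}\Big\}\Big).$$
*In particular, regret $\widetilde O(\sqrt{(1+K/M)T})$ is attainable with $\widetilde O(K+\sqrt T)$ bits per client.*

Shi and Shen add a price $C$ per message to the regret. We charge $C$ per bit, and write $\Gamma=\min\{CMK,(CK)^{1/3}(MT)^{2/3}\}$.

**Corollary 1.** *For every $C\ge0$, the minimax value of $M\max\{R(T),0\}+C\,B(T)$ in the adversarial model is*
$$\widetilde\Theta\Big(\min\Big\{MT,\ \sqrt{MKT}+M\sqrt{(1+C)T}+\Gamma\Big\}\Big).$$

The server of Fed-LS needs only sums of the clients' messages, so the algorithm also works without a central server.

**Corollary 2.** *Suppose the clients form a known connected graph of diameter $D$, and a message crosses one edge per slot. Then $R(T)=\widetilde O(\sqrt{(D+K/M)T})$ is attainable with $\widetilde O(K+\sqrt T)$ bits on each edge of a spanning tree and none on other edges.*

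## 4 Special Case: The Exact Model

With stationary rewards, arms can be eliminated and the term $M/\varepsilon$ falls to $M$. The upper bound below combines the elimination and client sampling ideas of Shi and Shen (Appendix A).

**Theorem 5.** *There is a universal constant $c_0$ such that, whenever $c_0L\varepsilon_{\rm ex}\le\varepsilon\le1/80$,*
$$B_{\rm ex}(\varepsilon)=\widetilde\Theta\big(M+K\min\{M,\varepsilon^{-2}\}\big).$$
*Moreover, for every $C\ge0$, the minimax value of $\sum_mR_m(T)+C\,B(T)$ in the exact model is*
$$\widetilde\Theta\big(\min\{MT,\ \sqrt{MKT}+(1+C)M+\Gamma\}\big).$$

With doubling phases, their Fed1-UCB algorithm sends $\widetilde O(MK)$ numbers. Theorem 5 shows that this order is necessary when $\varepsilon\le M^{-1/2}$. Identical clients attain near-optimal total regret with $\widetilde O(M)$ communication (Wang et al. 2020). In this regime, heterogeneity therefore costs a factor of $K$.

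## 5 Related Works

**Federated bandits.** Yi and Vojnović (2023) introduced the adversarial model. Qiu et al. (2026) found its minimax regret under gossip, exchanging a $K$-vector in every slot. Corollary 2 uses far fewer bits, but it relies on routing, which gossip does not allow. Karpov and Zhang (2024) study rounds of communication for identical stochastic clients.

**Distributed experts.** Kanade, Liu and Radunović (2012) studied regret against communication when each loss vector arrives at one site. The closest bounds on bits are those of Jia et al. (2024) and Woodruff and Zhou (2026), where clients have full local feedback and only the server acts. Both pay $K/\varepsilon^2$ even for two clients, where Fed-LS pays $\widetilde O(K+1/\varepsilon)$. Jia et al. prove an $\Omega(K/\varepsilon^2)$ lower bound for clients with very little memory, which does not apply here. Both papers also treat $\ell_p$ aggregation, and Jia et al. allow adaptive adversaries.

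**Techniques.** The new ingredient is the potential that makes the arms' movement pay for its own tracking. Several components are borrowed.

- Win-stay, lose-shift goes back to Robbins (1952). Cesa-Bianchi et al. (2026) use a related accounting for switching costs, in which play inside a block pays for an exponential-weights update.
- Trading on quadratic variation is the idea behind the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).
- Potential-based forecasters are classical (Cesa-Bianchi and Lugosi 2006). Bubeck, Cohen and Li (2018) add a logarithmic barrier for stability.
- The sketches are those of Alon, Matias and Szegedy (1999) and Charikar, Chen and Farach-Colton (2004). We combine them over dyadic intervals, as in continual counting (Dwork et al. 2010).
- Theorem 3 combines Exp3 (Auer et al. 2002) with lazy perturbed leaders (Kalai and Vempala 2005).
- Theorem 1 adapts the switching lower bound of Altschuler and Talwar (2018) and the hidden-coordinate problem of Shamir (2014) and Braverman et al. (2016).

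## 6 Conclusion

We have determined the tradeoff between regret and bits in FMAB, up to logarithmic factors, for both stationary and arbitrary local rewards. The guarantees concern expected regret against rewards fixed in advance, and the constants and powers of $L$ are not optimized. The lower bound $M/\varepsilon$ concerns the worst client. The corresponding tradeoffs for adaptive adversaries, and for summed regret in the adversarial model, are not settled here.

## Appendix A: Descriptions of the Client Sampling Algorithms

**Sampled exponential weights (Theorem 3).** Let
$$\eta=\frac{2\log K}{\varepsilon T},\qquad \gamma=\frac{4K\log K}{\varepsilon^2MT}\le1.$$
The server keeps weights $w_t(k)=\exp(-\eta\sum_{s<t}\hat l_s(k))$ and the distribution $p_t\propto w_t$.

In each slot it selects every client independently with probability $\gamma$. It assigns each selected client an independent arm $k\sim p_t$. She pulls that arm and returns a $\mathrm{Bernoulli}(1-x_{k,m}(t))$ bit. The estimate $\hat l_t(k)$ is the number of ones returned for $k$, divided by $\gamma Mp_t(k)$.

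All other clients pull $I_t=\arg\min_k\zeta_k/w_t(k)$, where the $\zeta_k$ are independent standard exponentials drawn once by the server. It broadcasts $I_t$ at the start and whenever it changes.

**Sampled elimination (Theorem 5).** There are phases $n=1,\dots,\lceil\log_2(8/\varepsilon)\rceil$, and all arms are initially active. Let $a_n=4^nL$, rounded up to a multiple of $M$ if it exceeds $M$. Thus $a_n\le2\cdot4^nL$.

In phase $n$, the server lists each active arm $a_n$ times consecutively. It deals this list cyclically to the clients, taken in a uniformly random order. Clients perform their assigned pulls and spend spare slots on one announced active arm. They replace each observation $x$ by a $\mathrm{Bernoulli}(x)$ bit and report the sum for each assigned arm.

The server discards arms whose phase average is more than $2^{1-n}$ below the largest. After the last phase, everyone pulls one surviving arm.

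## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $B$ be the algorithm's worst-case expected number of bits.

#### Step 1: Informing the Clients

Take $n\le T$ blocks of length $s=\lfloor T/n\rfloor$. In each block, an independent fair coin selects arm 1 or arm 2. The selected arm has value 1 at the first $\lceil M/2\rceil$ clients, and all other entries of the table are 0. Its global reward is $\alpha=\lceil M/2\rceil/M\ge1/2$. Call the remaining clients *blind*. Let $B_m$ be the expected number of bits received by blind client $m$.

Consider the actions she would take in a block if no message reached her between its slots. These actions are independent of the block's coin, so they earn at most $\alpha s/2$ in expectation. Her actual actions differ only if such a message arrives. Her expected total reward is therefore at most $\alpha s(n/2+B_m)$.

A sum of $n$ fair signs has expected absolute value at least $\sqrt n/2$. Hence the best arm earns at least $\alpha s(n/2+\sqrt n/4)$ in expectation. Since $\alpha s\ge T/(4n)$, the hypothesis of (b) gives
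$$B_m\ge\sqrt n/4-4n\varepsilon.$$
Choosing $n=\lfloor1/(32\varepsilon)\rfloor^2\le T$ yields $B_m\ge\sqrt n/8\ge1/(512\varepsilon)$. Summing over blind clients gives $B=\Omega(M/\varepsilon)$.

For (a), take $n=1$. Both possible tables are then instances of the exact model, and all regrets are nonnegative. A blind client's regret, averaged over the coin, is at least $\alpha T(1/2-B_m)$. Hence $B\ge\lfloor M/2\rfloor/2-2\varepsilon M\ge M/8$.

It remains to prove $B+1=\Omega(L^{-2}K\min\{M,\varepsilon^{-2}\})$. We use constant tables $x_{k,m}(t)=\xi_{k,m}\in\{0,1\}$, which belong to both models. Write $\mu_k=\frac1M\sum_m\xi_{k,m}$, and let $J$ be the arm pulled by a uniformly random client in a uniformly random slot. On every such table,
$$\mathbb E\big[\max_k\mu_k-\mu_J\big]\le\varepsilon.\tag{1}$$

#### Step 2: Finding the Best Arm with Many Clients

Assume $M\ge128\log(10K)$, and set
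$$\lambda=\max\Big\{20\varepsilon,\sqrt{8\log(10K)/M}\Big\}\le1/4.$$
Under $P_0$, all entries of $\xi$ are independent fair bits. The law $P_k$ is the same except that the entries of arm $k$ have mean $1/2+\lambda$.

Under $P_k$, Hoeffding's inequality shows that $\mu_k$ exceeds all other means by at least $\lambda/2$, except with probability $Ke^{-M\lambda^2/8}\le0.1$. By (1), $P_k(J=k)\ge0.9-2\varepsilon/\lambda\ge0.8$. On the other hand, $\frac1K\sum_kP_0(J=k)\le1/2$.

Let $\omega$ contain all random seeds, including the client and slot that define $J$. Let $\Pi$ consist of $J$ and all messages with their links and times. Write $\mathrm{KL}_k$ for the divergence of the law of $(\omega,\Pi)$ under $P_0$ from its law under $P_k$. Pinsker's and Jensen's inequalities give
$$\sum_k\mathrm{KL}_k\ge2(0.3)^2K.\tag{2}$$

Given $\omega$, each party's behavior depends only on its own input and its incoming messages. The tables consistent with $\Pi$ therefore form a product $\prod_m\mathcal A_m$, where $\mathcal A_m\subseteq\{0,1\}^K$. Let $\beta_{k,m}=\mathbb E_0[2\xi_{k,m}-1\mid\omega,\Pi]$, so that $\mathbb E_0\beta_{k,m}=0$. The product structure gives
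$$\frac{P_k(\Pi\mid\omega)}{P_0(\Pi\mid\omega)}=\prod_m(1+2\lambda\beta_{k,m}).$$
Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we obtain $\mathrm{KL}_k\le4\lambda^2\sum_m\mathbb E_0\beta_{k,m}^2$.

Apply subadditivity of entropy to the uniform law on $\mathcal A_m$, and then Pinsker's inequality to each coordinate. This gives $\sum_k\beta_{k,m}^2\le2\log(2^K/|\mathcal A_m|)$. Consequently,
$$\sum_k\mathrm{KL}_k\le8\lambda^2H_0(\Pi\mid\omega),\tag{3}$$
where $H_0$ is entropy under $P_0$.

Each message can be encoded by its self-delimited content, its slot, link and direction, and a flag saying whether it opens a new step. Thus $H_0(\Pi\mid\omega)=O(L(B+1))$. Now (2) and (3) give $B+1=\Omega(K/(L\lambda^2))$, as required.

#### Step 3: Finding the Best Arm with Few Clients

If $M<128\log(10K)$, it suffices to show $B+1=\Omega(K/L)$. Deciding with error at most $1/3$ whether two sets $\mathcal U,\mathcal V\subseteq[K]$ intersect takes $\Omega(K)$ bits of two-party communication, even with shared randomness (Kalyanasundaram and Schnitger 1992).

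Alice simulates the server and $\lceil M/2\rceil$ clients whose values are the indicator of $\mathcal U$. Bob simulates the other clients with the indicator of $\mathcal V$. They repeatedly exchange the next time at which one of their parties would send, assuming silence until then. They then reveal the messages sent at the earlier time. Finally they reveal $J$ and test whether $J\in\mathcal U\cap\mathcal V$. The expected cost is $O(L(B+1))$.

If the sets are disjoint, the test is never positive. If they intersect, the best mean is 1 and every arm outside the intersection has mean at most $2/3$. By (1), the test then errs with probability at most $3\varepsilon$. Stopping at ten times the expected cost bound adds error at most $1/10$. Hence $L(B+1)=\Omega(K)$. ∎

### B.2 Proof of Theorem 2

We analyze Fed-LS without its bit budget and restore the budget at the end. In the state after $n$ phases, define
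$$F_k(z)=\varphi(z)+\sum_{\ell=0}^L\Big(\frac{z-A_\ell(k)}{S(k)}\Big)^2,\qquad\Phi_n=\sum_kF_k(Z_n(k)).$$
Then $w(k)=-F_k'(Z_n(k))$, and every term of $F_k$ is nonnegative on $(0,z_1]$.

Call the state *good* if $\Phi_n\le2KL$ and, for every arm $k$,

- $z_0/2\le Z_{n'}(k)\le z_1$ for all $n'\le n$, and
- $|Z_{n'}(k)-S(k)|\le\delta S(k)$ for $\tau(k)\le n'\le n$.

The initial state is good, since $\Phi_0=K(1+\log(z_1/z_0))\le KL$.

#### Step 1: Weights in a Good State

**Lemma 1.** *In a good state, write $Z=Z_n$ and $W=\sum_kw(k)$. Then:*

*(a) $0.9\le u(k)\le1.1$, and hence $p(k)\le2q(k)$.*

*(b) $W\le K/2000$ and $q(k)\ge2000/(KS(k))$.*

*(c) For $|r|\le\delta S(k)$,*
$$F_k(Z(k)+r)-F_k(Z(k))\le w(k)\big(-r+\min\{r^2/1000,|r|\}\big).$$

*(d) Each sampler fails with probability at most $e^{-L}$. Given that all three succeed, $i,j,h$ are independent with laws $p$, $p$ and $2p-q$.*

*Proof.* Fix $k$ and drop it from the notation. We have $2\delta(L+1)\le0.021$. For $|z-S|\le2\delta S$, the ratio $\psi(z)/\psi(S)$ lies between $(1+2\delta)^{-L-1}$ and $(1-2\delta)^{-L-1}$, and hence in $[0.95,1.05]$. Also $|Z-A_\ell|\le2\delta S$, so the anchor term in $w$ has magnitude at most $4\delta(L+1)/S\le0.05\psi(S)$. This proves (a).

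Since $Z\ge z_0/2$,
$$\sum_k\psi(Z(k))\le\frac2{z_0}(K+L\Phi_n)\le\frac{4.01K}{10^4}.$$
Both $W$ and $\sum_k\psi(S(k))$ are at most $1.1/0.95$ times this quantity, and so are at most $K/2000$. As $\psi(S)\ge1/S$, (b) follows.

For $|z-S|\le2\delta S$,
$$F_k''(z)\le\frac{(L+1)\psi(z)}z+\frac{2(L+1)}{S^2}\le\frac{3.1(L+1)\psi(S)}S\le\frac{4Lw}S.$$
The Taylor remainder is therefore at most $2Lwr^2/S$. This is at most $wr^2/1000$ because $S\ge z_0/2$, and at most $w|r|$ because $|r|\le\delta S$. This proves (c).

By (a), every acceptance probability lies in $[1/3,1]$, and $(2/3)^{3L}\le e^{-L}$. Let $\bar u=\sum_kq(k)u(k)$, so that $p(k)=q(k)u(k)/\bar u$. A plain trial outputs $k$ with probability $\bar u\,p(k)/2$. A correcting trial outputs $k$ with probability $q(k)(u(k)-\bar u/2)=\bar u\,(2p(k)-q(k))/2$. This proves (d). ∎

#### Step 2: The Reward of One Phase

Consider a phase that starts in a good state. Condition on the past and on the success of the samplers, and drop the phase index. Let $y(k)$ be the average of $x_k(t)$ over the phase. Let $G_m$ be client $m$'s average global reward over the phase. Let $r(k)=c-\hat y(k)$ be the change in the lead.

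**Lemma 2.** *Under this conditioning:*

*(a) $\mathbb E\hat y(k)=y(k)$, and $\mathbb EG_m\ge\mathbb Ec-3\nu-1/b$ for every client $m$.*

*(b) Always $0\le c\le22$ and $\langle p,|r|\rangle\le46$.*

*(c) $\mathbb E\langle p,r^2\rangle\le200\,\mathbb E\langle p,r\rangle$.*

*(d) With probability at least $1-Ke^{-L}$, we have $|r(k)|\le\delta S(k)$ for all $k$.*

*Proof.* Given $h,i,j$, the $Mb$ contributions to the counters for arm $k$ are independent and lie in $[0,3/\rho(k)]$. The contribution of client $m$ in slot $t$ has mean $x_{k,m}(t)\le1$. So $\hat y(k)$ has conditional mean $y(k)$ and conditional variance $\sigma_k^2\le3/(Mb\rho(k))$.

We have $\rho(i),\rho(j)\ge1/4$ and $p\le2q\le8\rho$. Each client updates at most one counter per slot. It follows that
$$\hat y(i),\hat y(j)\le12,\qquad\langle p,\hat y\rangle\le24,\qquad\sigma_i^2,\sigma_j^2\le6\nu,\qquad\sum_kp(k)\sigma_k^2\le24\nu.$$
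Since $\nu\le1$, we get $c\le12+9+1$, and (b) follows.

Put $d=\hat y(i)-\hat y(j)$ and $V=\mathrm{Var}_{k\sim p}\,y(k)$. Then
$$2V\le\mathbb Ed^2\le2V+24\nu,\qquad\mathbb Ec=\langle p,y\rangle+\mathbb Ed^2/16+\nu.\tag{4}$$

*Proof of (a).* By Lemma 1(d), $\mathbb E\rho=p$. An exploring client therefore earns $\langle p,x(t)\rangle$ in expectation, where $x(t)$ is the vector of global rewards. The common arm earns the same in slots $t\le s$.

Given $h,i,j,s$, the reported bit equals 1 with probability $x_i(s)/2$. So for $t>s$, the common arm earns
$$\mathbb E\Big[x_j(t)+\frac{x_i(s)}2\big(x_i(t)-x_j(t)\big)\Big]=\langle p,x(t)\rangle+\frac12\mathrm{Cov}_p\big(x(s),x(t)\big).$$
Averaging over $s$, $t$ and the client's coin gives
$$\mathbb EG_m=\langle p,y\rangle+\frac1{4b^2}\sum_{s<t}\mathrm{Cov}_p\big(x(s),x(t)\big)\ge\langle p,y\rangle+\frac V8-\frac1{32b}.$$
The inequality uses $b^2V=2\sum_{s<t}\mathrm{Cov}_p(x(s),x(t))+\sum_t\mathrm{Var}_p\,x(t)$ and $\mathrm{Var}_p\,x(t)\le1/4$. By (4), $\mathbb Ec\le\langle p,y\rangle+V/8+2.5\nu$, which proves (a).

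*Proof of (c).* Write $r(k)=(\hat y(j)-\hat y(k))+d^2/16+\nu$. The variance bounds give
$$\mathbb E\sum_kp(k)\big(\hat y(j)-\hat y(k)\big)^2\le2V+12\nu+48\nu\le\mathbb Ed^2+60\nu.$$
Since $d^2\le144$,
$$\mathbb E\langle p,r^2\rangle\le3\Big(\mathbb Ed^2+60\nu+\frac{144}{256}\mathbb Ed^2+\nu\Big)\le5\,\mathbb Ed^2+183\nu.$$
By (4), $\mathbb E\langle p,r\rangle=\mathbb Ed^2/16+\nu$, which proves (c).

*Proof of (d).* Lemma 1(b) gives $\rho(k)\ge500/(KS(k))$. Given $h,i,j$, the variable $\hat y(k)$ is thus a sum of independent terms in $[0,\kappa]$, where $\kappa=\nu S(k)/100$, and its mean is at most 1. Hence $\mathbb Ee^{\hat y(k)/\kappa}\le e^{2/\kappa}$, and $\mathbb P(\hat y(k)>2+\kappa L)\le e^{-L}$.

Since $\nu\le1/(2L^2)$, we have $\kappa L\le\delta S(k)/2$. Also $\delta S(k)\ge50L$. Outside the exceptional event, both $\hat y(k)$ and $c$ therefore lie in $[0,\delta S(k)]$. A union bound over $k$ finishes the proof. ∎

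#### Step 3: The Cost of a Sketch

**Lemma 3.** *Suppose $v\in\mathbb R^K$ is a sum of vectors held by the server and the clients, with entries of magnitude $2^{O(L)}$. There is a protocol that, with probability at least $1-(K+1)e^{-L}$, uses $O\big(ML^2(1+\|v\|_2^2/\theta^2)\big)$ bits and gives the server a vector $\hat v$ with $\|\hat v-v\|_\infty\le\theta$.*

*Proof.* Every party rounds its entries to the nearest multiple of $\theta/(2MK)$. The new sum $v'$ satisfies $\|v'-v\|_2\le\theta/2$. Any signed sum of one party's entries now takes $O(L)$ bits.

By Alon et al. (1999), $O(L)$ signed sums of the coordinates, each with four-wise independent signs, estimate $\|v'\|_2^2$ within a factor $1\pm1/3$ except with probability $e^{-L}$. After rescaling, the server has $Q\in[\|v'\|_2^2,2\|v'\|_2^2]$.

Let $a$ be the least power of two exceeding $\max\{1,32Q/\theta^2\}$. If $a\ge K$, the clients send their rounded vectors. Otherwise, follow Charikar et al. (2004). Hash the coordinates pairwise independently into $a$ buckets, attach pairwise independent signs drawn independently of the hash, and collect the signed bucket sums.

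The sum in the bucket of $k$, multiplied by the sign of $k$, has mean $v'(k)$ and variance at most $\|v'\|_2^2/a\le\theta^2/32$. It is within $\theta/2$ of $v'(k)$ with probability at least $7/8$. The median of $O(L)$ repetitions fails with probability at most $e^{-L}$ for each $k$.

Each hash or sign function has an $O(L)$-bit seed, which the server draws afresh and broadcasts. ∎

#### Step 4: The Potential Pays for Communication

Define *regular* phases and *failures* recursively. Phase $n$ is regular if no earlier phase had a failure and its three samplers succeed. For a regular phase, let
$$U_n=\sum_kw(k)\Big(-r(k)+\min\{r(k)^2/1000,|r(k)|\}\Big).$$
For every other phase, let $U_n=0$. Phase $n$ has a failure if any of the following occurs:

1. A sampler fails.
2. $|r(k)|>\delta S(k)$ for some $k$.
3. The conclusion of Lemma 3 fails for $v_n$.
4. $\sum_{n'\le n}U_{n'}>KL$.

**Lemma 4.** *If phases $1,\dots,n$ have no failure, then the state after phase $n$ is good, and*
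$$\Phi_n+\sum_{n'\le n}\Big(\|v_{n'}\|_2^2+\frac{\delta^2}{16}|E_{n'}|\Big)\le\Phi_0+\sum_{n'\le n}U_{n'}\le2KL.\tag{5}$$

*Proof.* We use induction on $n$. Let $S,\tau,A_\ell,F_k$ refer to the good state after $n-1$ phases, and let $2^\ell$ be the largest power of two dividing $n$. By Lemma 1(c),
$$\sum_kF_k(Z_n(k))\le\Phi_{n-1}+U_n.\tag{6}$$

The anchor $A_\ell(k)$ is the lead at time $\max\{\tau(k),n-2^\ell\}$. Each step of the recursion for $f_n(k)$ clears one binary digit of $n$, so the recursion unrolls into at most $L$ estimates. The snapshot has not changed since phase $\tau(k)$. The exact counterparts of these estimates therefore telescope, and
$$\Big|f_n(k)-\frac{Z_n(k)-S(k)}{S(k)}\Big|\le L\theta=\frac\delta4.$$
Arms outside $E_n$ thus have $|Z_n(k)-S(k)|\le\delta S(k)$, which preserves the snapshot condition. Arms in $E_n$ have $|Z_n(k)-S(k)|\ge\delta S(k)/4$, and they satisfy the snapshot condition trivially after the refresh.

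Now pass from the old anchors to the new ones.

- For $k\notin E_n$, the quadratic terms of levels $0,\dots,\ell$ become zero and the others are unchanged. The potential drops by at least $v_n(k)^2$.
- For $k\in E_n$, all quadratic terms become zero. These include the distinct levels $\ell$ and $L$, so the potential drops by at least $v_n(k)^2+\delta^2/16$.

Together with (6), this proves (5).

Finally, $Z_n(k)\ge(1-2\delta)S(k)>0$ and $Z_n(k)\le z_0+22n\le z_1$. All terms of $\Phi_n$ are therefore nonnegative. By (5), $(z_0/Z_n(k))^L\le2KL\le2^L$, which gives $Z_n(k)\ge z_0/2$. ∎

**Lemma 5.** *The probability that any failure occurs is at most $5KTe^{-L}$.*

*Proof.* By Lemma 4, every regular phase starts in a good state. Condition as in Lemma 2. Lemmas 1(b) and 2(b) give $|U_n|\le2W\langle p,|r|\rangle\le K$. By Jensen's inequality, $U_n^2\le4W^2\langle p,r^2\rangle$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
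$$\mathbb Ee^{U_n/K}\le1+\frac WK\Big(-\mathbb E\langle p,r\rangle+\Big(\frac1{1000}+\frac{4W}K\Big)\mathbb E\langle p,r^2\rangle\Big)\le1.$$
The last step uses $1/1000+4W/K\le3/1000<1/200$ and Lemma 2(c).

Thus $\exp(\sum_{n'\le n}U_{n'}/K)$ is a nonnegative supermartingale. By Ville's inequality, the fourth kind of failure has probability at most $e^{-L}$ over the whole run.

In a regular phase, each counter increment is at most $3/\rho(k)\le Kz_1$. So $v_n$ is a sum of shares of magnitude $2^{O(L)}$, and Lemma 3 applies. Given no earlier failure, the first three kinds have total probability at most $(2K+4)e^{-L}$ in each phase. A union bound completes the proof. ∎

#### Step 5: Overall Communication and Regret

Suppose no failure occurs. Counters have $O(L)$ bits. Snapshots also have $O(L)$ bits, because they are multiples of $1/(16M^2b^2)$ in $(0,z_1]$. Each query or refresh therefore costs $O(ML)$ bits, and steps 1–3 of Algorithm 2 cost $O(ML^2)$ bits per phase. By Lemma 3 and (5), the total is
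$$O\Big(ML^2N+\frac{ML^2}{\theta^2}\sum_n\|v_n\|_2^2+ML\sum_n|E_n|\Big)=O(L^2MN+L^7MK).$$
We take this bound as the budget. It can affect the run only after a failure, so it changes the regret by at most $5KT^2e^{-L}=O(1)$.

For the regret, fix an arm $k$ and a client $m$. The regular phases form an initial segment $1,\dots,N'$. Applying Lemma 2(a) conditionally in each of them gives
$$\mathbb E\sum_{n\le N'}\big(y_n(k)-G_{m,n}\big)\le\mathbb E\sum_{n\le N'}\big(\hat y_n(k)-c_n\big)+N\Big(3\nu+\frac1b\Big).$$
The sum on the right equals $z_0-Z_{N'}(k)$.

If there is no failure, $Z_{N'}(k)\ge0$. In every case $Z_{N'}(k)\ge-Kz_1$, because a regular phase starts with a positive lead and has $\hat y(k)\le Kz_1$. Lemma 5 then gives $\mathbb EZ_{N'}(k)\ge-O(1)$.

Multiply the displayed inequality by $b$. Leftover slots add at most $b$, and phases that are not regular add $O(1)$ in expectation. Therefore
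$$R_m(T)\le b\big(z_0+O(1)\big)+T\Big(3\nu+\frac1b\Big)=O\Big(L^2b+\Big(1+\frac KM\Big)\frac Tb\Big).\qquad∎$$

### B.3 Proof of Theorem 3

The estimates do not depend on $\zeta$, so conditionally on them $I_t$ has law $p_t$. Every client's expected reward in slot $t$ is therefore $\mathbb E\langle p_t,x(t)\rangle$.

Given the past, $\hat l_t(k)$ has mean $1-x_k(t)$ and second moment at most $1+1/(\gamma Mp_t(k))$. The standard exponential-weights inequality for nonnegative losses gives
$$R(T)\le\frac{\log K}\eta+\frac\eta2\sum_t\mathbb E\langle p_t,\hat l_t^{\,2}\rangle\le\frac{\varepsilon T}2+\frac{\log K}\varepsilon+\frac{\varepsilon T}4\le\varepsilon T.$$

Weights never increase. So $I_t=I_{t+1}=k$ whenever $\zeta_k/w_{t+1}(k)<\zeta_{k'}/w_t(k')$ for all $k'\ne k$. Given the estimates, this has probability at least $p_t(k)e^{-\eta\hat l_t(k)}$. Hence $\mathbb P(I_{t+1}\ne I_t)\le\eta\,\mathbb E\langle p_t,\hat l_t\rangle\le\eta$.

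The expected communication is thus $O(\log K)\cdot(\gamma MT+M+M\eta T)$, which is the claimed bound. ∎

### B.4 Proofs of Theorem 4 and Its Corollaries

**Theorem 4.** Take $b=\lfloor\varepsilon T/(c_1L^2)\rfloor$, with $c_1$ large enough that the first regret term of Theorem 2 is at most $\varepsilon T/2$. The hypothesis says $\varepsilon^2T\ge c_0^2L^4(1+K/M)$. For large $c_0$, this gives
$$b\ge\frac{c_0^2L^2(1+K/M)}{2c_1\varepsilon}.$$
So $b$ is admissible, and the second regret term is also at most $\varepsilon T/2$. Fed-LS then uses $O(L^4M/\varepsilon+L^7MK)$ bits. The better of this bound and Theorem 3 matches Theorem 1(b).

For the last assertion, take $\varepsilon=c_0L^2\varepsilon_{\rm adv}$. If this exceeds $1/80$, a silent algorithm already has the claimed regret. ∎

**Corollary 1.** For the upper bound, let $\varepsilon_1=\max\{c_0L^2\varepsilon_{\rm adv},\sqrt{C/T}\}$ and $\varepsilon_2=\max\{\varepsilon_1,(CK/(MT))^{1/3}\}$. Apply Theorem 4 with the better of these two values. Stay silent if that value exceeds $1/80$, or if the trivial bound $MT$ is smaller.

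For the lower bound, let $\Lambda$ be an algorithm's worst-case objective. By Section 2.1, $\Lambda=\Omega(MT\min\{1,\varepsilon_{\rm adv}\})$. Set $\varepsilon=\max\{\Lambda/(MT),T^{-1/2}\}=O(\Lambda/(MT))$. If $\varepsilon>1/80$, then $\Lambda=\Omega(MT)$. Otherwise Theorem 1(b) gives
$$\Lambda=\widetilde\Omega\big(CM/\varepsilon+CK\min\{M,\varepsilon^{-2}\}\big),$$
which rearranges to $\Lambda=\widetilde\Omega(M\sqrt{CT}+\Gamma)$. ∎

**Corollary 2.** Let the root of a breadth-first spanning tree act as the server, and add query and sketch replies along the tree. Each tree edge then carries $\widetilde O(K+T/b)$ bits.

Each phase needs $O(1)$ round trips. Reserve a fixed gap of $O(D)$ slots between phases for them, and play arbitrarily in the gaps. The relayed bit arrives $O(D)$ slots late. This changes a client's reward by $O(D)$ per phase and does not affect any counter.

The proof of Theorem 2 now gives $R(T)=O(L^2b+(D+K/M)T/b)$. Choose
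$$b=\Big\lceil\max\big\{\sqrt{(D+K/M)T},\ 2KL^2/M\big\}\Big\rceil.$$
If this exceeds $T$, the claim is trivial. ∎

### B.5 Proof of Theorem 5

In phase $n$ of sampled elimination, an active arm is dealt either to $a_n$ uniformly random distinct clients or equally to all clients. Apply Hoeffding's inequality to the choice of clients, which is sampling without replacement, and then to their observations. The arm's estimate is within $2^{-n}$ of its global mean except with probability $4e^{-L/2}$. By a union bound, these exceptions contribute $O(1)$ to the regret.

When all estimates are accurate, a best arm always survives, and every survivor of phase $n$ has gap at most $2^{2-n}$. Phase $n$ lasts at most $1+Ka_n/M$ slots. Hence, for large $c_0$,
$$R(T)\le\frac{\varepsilon T}2+\sum_n2^{3-n}\Big(1+\frac{2KL4^n}M\Big)+O(1)=\frac{\varepsilon T}2+O\Big(1+\frac{KL}{M\varepsilon}\Big)\le\varepsilon T.$$
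Phase $n$ uses $O(L(M+K\min\{M,a_n\}))$ bits, and there are $O(L)$ phases. This matches Theorem 1(a).

For the priced objective, use the better of $\varepsilon=c_0L\varepsilon_{\rm ex}$ and $\varepsilon=\max\{c_0L\varepsilon_{\rm ex},(CK/(MT))^{1/3}\}$, or stay silent as in Corollary 1.

Conversely, let $\Lambda$ be an algorithm's worst-case objective. Section 2.1 gives $\Lambda=\Omega(MT\min\{1,\varepsilon_{\rm ex}\})$. Either $\Lambda>MT/80$, or Theorem 1(a) applies with $\varepsilon=\Lambda/(MT)$ and gives $\Lambda=\widetilde\Omega(CM+\Gamma)$. ∎
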